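\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{PERFECT SAMPLING OF MULTIVARIATE HAWKES PROCESSES\\ IN LINEAR TIME}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivariate Hawkes process at distance $\eps$ from criticality has of order $\eps^{-1}$ events in a fixed time window. The perfect sampling algorithm of Chen and Wang needs at least of order $\eps^{-3}$ operations to generate them, however it is tuned. We give an exact sampler whose expected cost, set-up included, has the optimal order $\eps^{-1}$. It applies to excitation functions with finite second moment and bounded variation, and loses only a logarithmic factor without bounded variation. A second sampler needs no moment condition. After a deterministic precomputation, it produces each stationary path at a cost bounded by an absolute constant times one plus the expected number of events.
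\end{abstract}

\section{Introduction}
Multivariate Hawkes processes \cite{Hawkes} describe streams of events that trigger one another, such as earthquakes and their aftershocks \cite{Ogata} or orders in a financial market. Models fitted to market data are often close to the stability boundary \cite{HBB}, and this nearly critical regime has a limit theory of its own \cite{JR}. It is also the regime where exact stationary samples matter most, because the process forgets its initial state slowly.

Perfect sampling of Poisson cluster processes goes back to Brix and Kendall \cite{BK}. M{\o}ller and Rasmussen \cite{MR} adapted their method to Hawkes processes, using upper and lower bounds on the solution of the fixed-point equation for the cluster length. Chen \cite{Chen} showed that the rejection step of this algorithm has infinite expected cost, and replaced it by exponential tilting. Chen and Wang \cite[Theorem 1]{CW} treated the multivariate case. Assuming exponential moments, they proved exactness and expressed the cost as a convex function $X(\eta)$ of the tilting parameters. Recently Petrillo \cite[Section S6.1]{Petrillo} sampled the clusters that meet a given window by distinguishing their first event in it, which requires no bound on their duration. All these methods produce whole clusters. Near criticality, almost all events of those clusters lie outside the window.

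This paper reduces the cost to the size of the output. Let $1/\eps$ be the largest mean cluster size. For a fixed window and an irreducible model approaching criticality, the orders of the expected cost are as follows. The lower bounds are proved in Section \ref{sec:comparison}.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Chen and Wang \cite{CW}, with optimal $\eta$ & at least $\eps^{-3}$\\
Any method that generates the clusters meeting the window & at least $\eps^{-2}$\\
Any method that generates all ancestors of the output & at least $\eps^{-1}\log(1/\eps)$\\
Any method at all & at least $\eps^{-1}$\\
\hline
Theorem \ref{thm:1}, finite second moments & $\eps^{-1}\log(1/\eps)$\\
Theorem \ref{thm:1}, with bounded variation as well & $\eps^{-1}$\\
\hline
\end{tabular}
\end{center}
Theorem \ref{thm:2} covers locally Riemann integrable excitation functions with arbitrary tails. Once its tables are built, the cost per path is linear in the output, with a constant that depends on nothing in the model, not even the dimension.

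Keeping only the lineages that reach a target is the idea behind reduced branching processes \cite{FS}. It has been used for simulation by Brunet, Le, Mueller and Munier \cite{BLMM} and by Celentano, DeWitt, Prillo and Song \cite{CDPS}, who compute the probability of reaching the target numerically over a finite horizon. Our first algorithm replaces this probability by an explicit upper bound valid over the infinite past, and remains exact. Even the reduced genealogy is too large, so both algorithms also jump over its unbranched stretches. For this we use the classical splitting of a density into a histogram and a remainder \cite{Devroye}. The second algorithm handles very old clusters by the first-event device of \cite{Petrillo}.

Section \ref{sec:model} sets out the model and the way cost is counted. Section \ref{sec:sampling} contains the algorithms and their analysis, and Section \ref{sec:comparison} compares them with earlier methods.

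\section{Model and Assumptions}\label{sec:model}
\subsection{Hawkes Process}
Events occur in directions $1,\dots,d$. The conditional intensity in direction $j$ at time $t$ is
\[
\lambda_j+\sum_{i=1}^d\sum_{k:\,t^i_k<t}h_{ij}(t-t^i_k),
\]
where $t^i_k$ are the event times in direction $i$, $\lambda_j>0$, and the functions $h_{ij}\ge0$ are integrable and vanish on $(-\infty,0)$. Write
\[
\bar h_{ij}=\int h_{ij},\qquad f_{ij}=h_{ij}/\bar h_{ij},\qquad \bar F_{ij}(t)=\int_t^\infty f_{ij}.
\]
Pairs with $\bar h_{ij}=0$ are ignored throughout. We work with the equivalent description of \cite{HO}.

\begin{definition}[Cluster representation]\label{def:cluster}
Immigrants in direction $i$ arrive as a Poisson process of rate $\lambda_i$. An event in direction $i$ at time $t$ has children in direction $j$ at the times $t+b$, where the delays $b$ form a Poisson process of intensity $h_{ij}$. All these Poisson processes are independent. A cluster consists of an immigrant and its descendants.
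\end{definition}

\subsection{Stationary Hawkes Process}
\begin{assumption}\label{a:stable}
The matrix $\bar h=(\bar h_{ij})$ has spectral radius less than $1$.
\end{assumption}
The stationary process is obtained by letting immigrants arrive on all of $\mathbb R$. The mean cluster sizes and the stationary rates are
\[
s=(I-\bar h)^{-1}\mathbf 1,\qquad \mu^{\top}=\lambda^{\top}(I-\bar h)^{-1}.
\]
Put $\eps=1/\max_i s_i$, $v=\eps s$ and $v_*=\min_i v_i$, so that $\eps\le v_*\le v_i\le1$. With $|\cdot|$ denoting the sum of coordinates,
\begin{equation}\label{eq:basic}
\bar hv=v-\eps\mathbf 1,\qquad \sum_j\bar h_{ij}\le \frac{v_i}{v_*},\qquad \sum_i\mu_i\bar h_{ij}=\mu_j-\lambda_j,\qquad |\mu|=\lambda^\top s\ge\frac{v_*|\lambda|}{\eps}.
\end{equation}
The window $[0,T)$ contains $|\mu|T$ events on average, so no sampler can have smaller expected cost.

We use the Mecke formula \cite[Theorem 4.1]{LP}: if $\Xi$ is a Poisson process of intensity $\nu$ and $\Phi\ge0$, then $E\sum_{x\in\Xi}\Phi(x,\Xi-\delta_x)=\int E\,\Phi(x,\Xi)\,\nu(dx)$. Applied generation by generation, it shows that events in direction $i$ occur at mean rate $\mu_i$, and that the descendants of a typical such event are distributed like those of an immigrant in direction $i$.

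Cost counts all operations, and not only random variables as in \cite{CW}. We charge one unit for a real arithmetic operation, a comparison, a floor, $\exp$, $\log$, a memory access, a uniform random number, or an evaluation allowed by Assumption \ref{a:oracle} below. A Poisson variable, possibly conditioned to be at least $2$, is drawn by sequential inversion at cost $O(1+\text{its value})$. A law on $n$ points is sampled at cost $O(1)$ from an alias table built at cost $O(n)$ \cite{Vose}. A path is returned as a list of events.

\begin{assumption}\label{a:oracle}
Each $\bar F_{ij}$ and its inverse can be evaluated, so $f_{ij}$ restricted to an interval can be sampled. For Theorems \ref{thm:1}(3) and \ref{thm:2}, we can also evaluate $f_{ij}$ and its infimum and supremum over an interval.
\end{assumption}
\begin{assumption}\label{a:moment}
Each $f_{ij}$ has a finite second moment. The unit of time is chosen so that these moments are at most $1$. Hence the mean delays are at most $1$ and $\bar F_{ij}(t)\le t^{-2}$.
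\end{assumption}
\begin{assumption}\label{a:bv}
Each $f_{ij}$ has total variation at most $V<\infty$ on $\mathbb R$.
\end{assumption}

\begin{remark}
Assumptions \ref{a:stable} and \ref{a:oracle} are always in force. The second takes the place of the access to moment generating functions and tilted densities used in \cite{CW}. Assumption \ref{a:moment} is weaker than the exponential moment condition of that paper. Assumptions \ref{a:oracle}--\ref{a:bv} hold, with closed formulas, for exponential kernels and for kernels proportional to $(c+t)^{-\beta}$ with $\beta>3$. Theorem \ref{thm:2} allows every $\beta>1$.
\end{remark}

\section{Perfect Sampling of Hawkes Process}\label{sec:sampling}
\subsection{Finite Second Moments}
In this subsection Assumption \ref{a:moment} holds. Constants in $O(\cdot)$ depend only on $d$ and $v_*$, and on $V$ where Assumption \ref{a:bv} is used. They stay bounded when $v_*$ is bounded away from $0$.

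Let $\mathcal E$ be the set of \emph{entrance events}: the events at times $\ge0$ whose parent occurs before time $0$. Given $\mathcal E$, the stationary process on $[0,\infty)$ is obtained by running Definition \ref{def:cluster} from $\mathcal E$ and from fresh immigrants on $[0,\infty)$. So the task is to sample $\mathcal E$.

We say that an event at time $-x$ has \emph{position} $x$. The first proposition shows that it is enough to generate a fraction $p_i(x)$ of the events in direction $i$ at position $x$.

\begin{proposition}\label{prop:prune}
Let $p_i:\mathbb R\to(0,1]$ be equal to $1$ on $(-\infty,0]$ and integrable on $(0,\infty)$. Let $P_{i,x}$ be the law of the Poisson process of pairs $(j,y)$ with intensity $h_{ij}(x-y)p_j(y)\,dy$. Suppose that a probability kernel $Q$ satisfies
\begin{equation}\label{eq:Q}
p_i(x)\,Q_{i,x}+(1-p_i(x))\,\delta_\emptyset=P_{i,x},\qquad x>0.
\end{equation}
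Consider the branching process whose roots are Poisson with intensity $\lambda_ip_i(x)\,dx$ on $x>0$, and in which a vertex $(i,x)$ has children with law $Q_{i,x}$ if $x>0$ and no children otherwise. Then:
\begin{enumerate}[(1)]
\item Its vertices with $x\le0$ have the law of $\mathcal E$.
\item Its vertices with $x>0$ have mean measure $\mu_ip_i(x)\,dx$. In particular, it is a.s.\ finite.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $c_i(x)=\sum_j\int h_{ij}(x-y)p_j(y)\,dy$. Evaluating \eqref{eq:Q} at the empty set gives $e^{-c_i(x)}\ge1-p_i(x)$. Hence $\theta_i(x)=1-(1-p_i(x))e^{c_i(x)}$ lies in $[0,1]$.

Clusters are a.s.\ finite, so we can mark their events from the leaves upwards. Every event at a position $x\le0$ is marked. An event $(i,x)$ with $x>0$ is marked if it has a marked child, or if an independent coin of probability $\theta_i(x)$ succeeds. The probability $\tilde p_i(x)$ of being marked satisfies
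\[
1-\tilde p_i(x)=(1-\theta_i(x))\exp\Big(-\sum_j\int h_{ij}(x-y)\tilde p_j(y)\,dy\Big),\qquad x>0,
\]
and $p$ satisfies the same equation. The numbers $\xi_i=\sup_x|\tilde p_i(x)-p_i(x)|$ therefore obey $\xi\le\bar h\xi$. By Assumption \ref{a:stable}, $\xi=0$.

By Poisson thinning, the marked children of an event $(i,x)$ have law $P_{i,x}$. Given these children, their subtrees are independent, each conditioned on its root being marked. An unmarked event has no marked child, so by \eqref{eq:Q} the marked children of a marked event have law $Q_{i,x}$. The marked immigrants are Poisson with intensity $\lambda_ip_i(x)\,dx$.

Thus the marked events of the clusters born before time $0$, cut off at the entrance events, form the stated branching process. All entrance events and their ancestors are marked, which gives (1). The mark of an event depends only on its subtree, which gives (2).
\end{proof}

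We now choose $p$. Set
\[
A=\frac{40}{v_*},\qquad \tau=\frac A\eps,\qquad \varphi(x)=\frac{A\tau}{x(x+\tau)},\qquad p_i(x)=\min\{1,v_i\varphi(x)\}\quad(x>0).
\]
Let $k_0=\max\{12,\lceil\log_2(4A)\rceil\}$ and $\kappa_k=\min\{1,\,2\varphi(2^{k-1})+\eps/v_*\}$. Let $\Pi_{i,x}$ be the law of a single child $(j,x-b)$, where $(j,b)$ has density $h_{ij}(b)v_j/(v_i-\eps)$. This is a probability density by \eqref{eq:basic}. If some $v_i$ equals $\eps$, then every $\kappa_k$ is $1$ and $\Pi$ is never used.

\begin{proposition}\label{prop:explicit}
For this $p$ there is a kernel $Q$ that satisfies \eqref{eq:Q} and has the following properties.
\begin{enumerate}[(1)]
\item For $0<x\le2^{k_0}$, the law $Q_{i,x}$ can be sampled at expected cost $O(1)$.
\item For $k\ge k_0$ and $2^{k-1}<x\le2^{k+1}$,
\[
Q_{i,x}=(1-\kappa_k)\,\Pi_{i,x}+\kappa_k\,Q^k_{i,x},
\]
where $Q^k_{i,x}$ is a probability law that can be sampled at expected cost $O(k)$.
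\end{enumerate}
\end{proposition}

\begin{proof}
If $p_i(x)=1$, take $Q_{i,x}=P_{i,x}$. It is sampled by generating all children and keeping each child $(j,y)$ with probability $p_j(y)$.

Suppose now that $w:=v_i\varphi(x)<1$. Then $x>2$, because $v_iA\ge40$ and $\tau\ge40$. Define the integer $n\ge0$ by $x/4<2^n\le x/2$, and let $I_0=(0,1]$ and $I_l=(2^{l-1},2^l]$ for $l\ge1$. Put
\[
u_j(b)=p_j(x-2^l)-p_j(x)\quad(b\in I_l,\ l\le n),\qquad u_j(b)=1\quad(b>2^n).
\]
Since $p_j$ is nonincreasing, $0\le p_j(x-b)-p_j(x)\le u_j(b)$. So $P_{i,x}$ is the law of the accepted points of two independent Poisson processes of proposals $(j,b)$:
\begin{itemize}
\item \emph{base} proposals, of intensity $h_{ij}(b)p_j(x)$, which are always accepted;
\item \emph{extra} proposals, of intensity $h_{ij}(b)u_j(b)$, which are accepted with probability $(p_j(x-b)-p_j(x))/u_j(b)$.
\end{itemize}
Let $a_0$ and $a_1$ be their total masses, put $a=a_0+a_1$, and write $\varphi=\varphi(x)$. By \eqref{eq:basic}, $a_0\le w-\eps\varphi$.

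To bound $a_1$, note that for $b\le x/2$,
\[
\varphi(x-b)/\varphi(x)\le(1-b/x)^{-2}\le1+6b/x.
\]
Also $2^l\le1+2b$ on $I_l$, so $\sum_l2^l\int_{I_l}f_{ij}\le3$. Finally $\bar F_{ij}(2^n)\le16/x^2$. Therefore
\[
a_1\le\frac{18v_i\varphi}{x}+\frac{16v_i}{v_*x^2}.
\]
Since $\eps=A/\tau$,
\[
\varphi+\eps=\frac Ax\,\frac{\tau^2+\tau x+x^2}{\tau(\tau+x)}\ge\frac Ax,\qquad
\varphi(\varphi+\eps)=\frac{A^2}{x^2}\,\frac{\tau^2+\tau x+x^2}{(\tau+x)^2}\ge\frac{3A^2}{4x^2}.
\]
It follows that
\[
a_1\le v_i\varphi(\varphi+\eps)\Big(\frac{18}A+\frac{64}{3v_*A^2}\Big)\le\frac{v_*}2\,v_i\varphi(\varphi+\eps)\le\frac{w^2}2+\eps\varphi.
\]
Hence
\begin{equation}\label{eq:super}
a\le w+w^2/2\le-\log(1-w),\qquad\text{so that}\qquad 1-e^{-a}\le w.
\end{equation}

Define $Q_{i,x}$ as follows. Draw $J$ with $P(J=r)=e^{-a}a^r/(r!\,w)$ for $r\ge1$, and with the remaining mass at $0$. This is possible by \eqref{eq:super}. Draw $J$ independent proposals from the normalized proposal intensity, and accept them as above. Then \eqref{eq:Q} holds. Computing the $O(n+1)$ masses and drawing one proposal costs $O(n+1)$, and $EJ=a/w\le3/2$. This proves (1).

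In the range of (2) we have $\varphi\le A/x\le1/2$. So $p_j(x)=v_j\varphi$ for all $j$, and $a_0=w-\eps\varphi$. The case of exactly one proposal, of base type, has probability
\[
e^{-a}(1-\eps/v_i)\ge\max\{0,\,1-a-\eps/v_*\}\ge1-\kappa_k,
\]
and in that case the child has law $\Pi_{i,x}$. Subtract $1-\kappa_k$ from the weight of this case and renormalize to obtain $Q^k_{i,x}$. To sample it, choose among four cases of known weight: no proposal, one base proposal, one extra proposal, and $J\ge2$. Since $a\le3/2$, the mean $E[J\mid J\ge2]$ is bounded. Since $n\le k$, the expected cost is $O(k)$.
\end{proof}

When $\eps$ is small, a vertex far in the past thus usually has exactly one child, whose direction and delay do not depend on $x$. The next proposition lets us take many such steps at once.

Divide the time axis into cells $[m\Delta,(m+1)\Delta)$, $m\in\mathbb Z$, and fix an integer $R\ge1$. For a locally bounded density $f$ vanishing on $(-\infty,0)$, let $f^-(r)$ and $f^+(r)$ be its infimum and supremum on $((r-1)\Delta,(r+1)\Delta)$. Put $\omega(f)=\Delta\sum_{r=0}^R(f^+(r)-f^-(r))$.

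\begin{proposition}\label{prop:lattice}
Let $t$ lie in cell $m$. The law $f(u-t)\,du$ is the sum of the following measures.
\begin{enumerate}[(1)]
\item Lattice steps. For $1\le r\le R$, with weight $\Delta f^-(r)$, take $u$ uniform in cell $m+r$.
\item Cell trials. For $0\le r\le R$, with weight $\Delta(f^+(r)-f^-(r))$, take $u$ uniform in cell $m+r$ and accept it with probability $(f(u-t)-f^-(r))/(f^+(r)-f^-(r))$.
\item A tail trial. With weight $\int_{R\Delta}^\infty f$, draw $u-t$ from $f$ restricted to $(R\Delta,\infty)$, and accept $u$ if it lies beyond cell $m+R$.
\end{enumerate}
None of the weights depends on $t$. If $f$ has total variation at most $V$, then $\omega(f)\le2V\Delta$. If $f$ is Riemann integrable on bounded intervals, then $\omega(f)\to0$ as $\Delta\to0$ with $R\Delta$ fixed.
\end{proposition}

\begin{proof}
For $u$ in cell $m+r$ we have $f^-(r)\le f(u-t)\le f^+(r)$, and $f^-(0)=0$. So (1) and (2) add up to the density $f(u-t)$ on cells $m,\dots,m+R$. Beyond these cells $u-t>R\Delta$, and (3) supplies the density. The intervals defining $f^\pm(r)$ are disjoint for even $r$, and also for odd $r$. The last two claims now follow from the definition of total variation and from Darboux's criterion.
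\end{proof}

A \emph{step of level $k$} from $(i,x)$ draws the children from $Q^k_{i,x}$ with probability $\kappa_k$, and from $\Pi_{i,x}$ otherwise. Under Assumption \ref{a:bv}, apply Proposition \ref{prop:lattice} with $\Delta=k^{-2}$ and $R=k^3$ to each $f_{ij}$ in the mixture $\Pi_{i,x}$. A draw from $\Pi_{i,x}$ is then either a lattice step or a \emph{remainder step}, with probabilities that do not depend on $x$. A remainder step is sampled by repeating trials, chosen in proportion to their weights, until one is accepted. The trial weights add up to at most $\delta_k=(2V+1)/k^2$.

A \emph{jump of level $k$} starts at a position in $(2^k,2^{k+1}]$ and follows one line of descent by steps of level $k$. It ends with the first step that is not a lattice step, or with the $k^2$-th lattice step, and returns the children produced by that last step. The lattice steps cover a distance less than $k^3+1\le2^{k-1}$, so Proposition \ref{prop:explicit}(2) applies throughout.

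The lattice steps of a jump need not be carried out. Consider the triple consisting of the direction they reach, the number of cells they advance, and the way the jump ends (a draw from $Q^k$, a remainder step, or the limit $k^2$). Its law depends only on $k$ and the starting direction. It is computed in $k^2$ rounds of dynamic programming, with $O(k^5)$ states and $O(k^3)$ transitions from each. So alias tables for the triple and for the trials cost $O(k^{10})$ to build. Given the triple, the position reached is unchanged if the advance is zero, and is uniform in its cell otherwise. We always implement jumps in this way. Put $K=\lceil\log_2\tau\rceil$.

\begin{algorithm}[H]
\caption{Sampling the stationary process on $[0,T)$}\label{alg:1}
\begin{enumerate}[1.]
\item Compute $s$. In the \emph{accelerated} version, also build the tables for $k_0\le k\le K$. The \emph{basic} version uses no tables.
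\item Start a list with the points of a Poisson process of intensity $\lambda_ip_i(x)\,dx$ on $x>0$.
\item While the list contains a vertex $(i,x)$ with $x>0$, replace that vertex as follows.
\begin{enumerate}[a)]
\item If $x\le2^{k_0}$, replace it by a sample from $Q_{i,x}$.
\item Otherwise let $2^k<x\le2^{k+1}$. Replace it by the result of a jump of level $k$ if the tables of that level exist, and of a single step of level $k$ if they do not.
\end{enumerate}
\item Take the remaining list as $\mathcal E$. Run Definition \ref{def:cluster} from $\mathcal E$ and from fresh immigrants on $[0,T)$, discarding events at times $\ge T$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:1}
Under Assumptions \ref{a:stable}--\ref{a:moment}, the following hold for all $T>0$.
\begin{enumerate}[(1)]
\item Algorithm \ref{alg:1} returns an exact sample of the stationary process on $[0,T)$.
\item The basic version has expected cost at most $C\big(1+|\mu|(T+\log(2/\eps))\big)$, where $C$ depends only on $d$ and $v_*$.
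\item If Assumption \ref{a:bv} also holds, the accelerated version is exact and has expected cost, tables included, at most
\[
C'\big(|\mu|(1+T)+\log^{11}(2/\eps)\big),
\]
where $C'$ depends only on $d$, $v_*$ and $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the analysis, imagine that the lattice steps inside each jump are carried out one by one, free of charge. This does not change the law of the result of a jump. Every vertex at a positive position then reproduces according to $Q_{i,x}$, whatever the level of its step. So Steps 2 and 3 generate the branching process of Proposition \ref{prop:prune}, and both versions are exact.

We first bound the costs common to both versions. In Step 2, thin a Poisson process of intensity $\lambda_i$ on $(0,1]$ and $\lambda_i\varphi$ on $(1,\infty)$. The latter is sampled by inversion, since $\int_x^\infty\varphi=A\log(1+\tau/x)$. By \eqref{eq:basic}, the expected number of points is $|\lambda|(1+A\log(1+\tau))=O(|\mu|)$. By Proposition \ref{prop:prune}(2), Step 3a is executed at most $2^{k_0}|\mu|=O(|\mu|)$ times on average. Step 4 costs $O(1+|\mu|(1+T))$, because
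\[
E|\mathcal E|=\sum_{i,j}\mu_i\bar h_{ij}\int bf_{ij}(b)\,db\le|\mu|.
\]

Let $M_k$ be the expected number of steps of level $k$. They are made from distinct vertices with positions in $(2^{k-1},2^{k+1}]$. So Proposition \ref{prop:prune}(2) gives
\begin{equation}\label{eq:Mk}
M_k\le|\mu|\,2^{k+1}\varphi(2^{k-1})\le8A|\mu|\min\{1,\tau2^{-k}\}.
\end{equation}
Given the past of the algorithm, each such step uses $Q^k$ with probability $\kappa_k\le4A2^{-k}+\eps/v_*$. As $K=O(\log(2/\eps))$, all draws from the laws $Q^k$ together cost
\[
O\Big(\sum_kk\,\kappa_kM_k\Big)=O\big(|\mu|(1+\eps K^2)\big)=O(|\mu|).
\]

In the basic version every other step costs $O(1)$, and $\sum_kM_k=O(|\mu|K)$ by \eqref{eq:Mk}. This proves (2).

In the accelerated version, the levels $k>K$ cost $O(\sum_{k>K}M_k)=O(|\mu|)$. Consider a level $k\le K$. Suppose the remainder of $\Pi_{i,x}$ has mass $\beta>0$. A remainder step then has probability at most $\beta$, and needs at most $\delta_k/\beta$ trials on average. So the expected number of trials of level $k$ is at most $\delta_kM_k$.

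A jump costs $O(1)$ apart from its final draw from $Q^k$ or its trials. A jump with neither of these contains $k^2$ steps, so there are at most $M_k/k^2$ such jumps on average. The cost not yet counted is therefore
\[
O\Big(\sum_{k_0\le k\le K}(\delta_k+k^{-2})M_k\Big)=O\Big(|\mu|\sum_{k\ge1}k^{-2}\Big)=O(|\mu|).
\]
The tables cost $O(K^{11})$, and (3) follows.
\end{proof}

\begin{remark}
Since $|\mu|\ge v_*|\lambda|/\eps$, the logarithmic term in (3) is negligible for fixed $\lambda$. The cost is then within a constant factor of the output size for all $T\ge1$. Steps 1--3 do not involve $T$, so the horizon need not be fixed in advance. Unlike the algorithm of \cite{CW}, Algorithm \ref{alg:1} does not list the parts of the clusters before time $0$, which are not part of the requested path.
\end{remark}

\subsection{Arbitrary Tails}
We now drop Assumptions \ref{a:moment} and \ref{a:bv}, and suppose only that each $f_{ij}$ is Riemann integrable on bounded intervals. The set $\mathcal E$ may be infinite, so we fix the window $[0,T)$. In this subsection all constants in $O(\cdot)$ are absolute.

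Let $g=\lceil(3/\eps)\log(2d/\eps)\rceil$. Let $D\ge0$ be the smallest number with $\bar F_{ij}(D)\le\eps^2/(dg)$ for all $i,j$, and let $H$ be the smallest positive multiple of $T$ with $H\ge gD$. Starting from $\Delta=T$, halve $\Delta$ until, with $R=(H+T)/\Delta$,
\begin{equation}\label{eq:mesh}
\omega(f_{ij})\le T/(H+T)\qquad\text{for all }i,j.
\end{equation}
This search ends by Proposition \ref{prop:lattice}. Call a cluster \emph{recent} if its immigrant arrives in $[-H,T)$, and \emph{old} if it arrives earlier. The two families are independent.

\paragraph{Recent clusters.}
Discard everything at times $\ge T$. The \emph{state} of an event is its direction together with its cell, so there are $dR$ states. By Proposition \ref{prop:lattice}, an event in state $z=(i,m)$ reproduces through independent Poisson variables. It has \emph{lattice children} in state $z'=(j,m+r)$ with mean $L(z,z')=\bar h_{ij}\Delta f^-_{ij}(r)$. It also has \emph{trials} labelled $(j,r)$ with mean $\bar h_{ij}\Delta(f^+_{ij}(r)-f^-_{ij}(r))$, each of which gives a child if accepted. Let $\ell(z)$ be the mean total number of trials. Tail trials can be omitted, since they only give children after the window.

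Call an event a \emph{target} if it lies in the window or has at least one trial. Call it \emph{marked} if it is a target or has a marked lattice child. An unmarked event has no descendant in the window. The probability $q(z)$ of being marked equals $1$ for states in the window, and otherwise
\[
q(z)=1-e^{-a(z)},\qquad a(z)=\ell(z)+\sum_{z'}L(z,z')q(z').
\]
Lattice children lie in strictly later cells, so this recursion computes $q$ exactly, from the last cell to the first. States with $q(z)=0$ are not used. The trials and the marked lattice children of an event are called its \emph{items}. Their numbers are independent Poisson variables.

A \emph{knot} is an event that is a target or has at least two marked lattice children. Any other marked event has exactly one item, which is a marked lattice child. Put
\[
W(z,z')=e^{-a(z)}L(z,z')q(z')/q(z)
\]
for $z$ outside the window, and $W(z,\cdot)=0$ otherwise. This is the probability that a marked event in state $z$ is not a knot and has its marked child in state $z'$. The matrix $W$ is nilpotent. Starting from a marked event in state $z$, the first knot met, possibly that event itself, has state $z'$ with probability
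\[
\Gamma(z,z')=(I-W)^{-1}(z,z')\Big(1-\sum_{z''}W(z',z'')\Big).
\]
The items of a knot in the window have their unconditioned law. Outside the window they are conditioned to be either a single trial or at least two items.

\paragraph{Old clusters.}
A \emph{spine} is a path of the following Markov chain. It starts in direction $i$ with probability $\lambda_is_i/|\mu|$. From direction $i$ it stops with probability $1/s_i\ge\eps$, or moves to direction $j$ after a delay $b$ with density $h_{ij}(b)s_j/s_i$. Let $B$ be the event that it makes more than $g$ moves, or that one of its first $g$ delays exceeds $D$. The mean number of moves is at most $1/\eps$, so
\begin{equation}\label{eq:PB}
P(B)\le(1-\eps)^g+\frac1\eps\max_{i,j}\bar F_{ij}(D)\le\Big(\frac\eps{2d}\Big)^3+\frac\eps{dg}.
\end{equation}
The event $B$ is decided by the first $g+1$ moves. By backward recursion, at cost $O(d^2g)$, we tabulate its probability given the current direction, the number of moves made, and that $B$ has not yet occurred. Weighting the transitions by these probabilities samples the spine conditioned on $B$ at cost $O(d)$ per move. Once $B$ has occurred, the chain continues unconditioned.

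\begin{algorithm}[H]
\caption{Sampling on $[0,T)$ without moment conditions}\label{alg:2}
Precompute $q$, $\Gamma$ and the probabilities of $B$. Build alias tables for the marked immigrants, the rows of $\Gamma$, and the items of each state. Then, for each path:
\begin{enumerate}[1.]
\item Start a list with the states of the marked immigrants. These form a Poisson process with mean $\lambda_i\Delta q(z)$ in state $z=(i,m)$.
\item While the list is not empty, remove an entry, of state $z$ say, and do the following.
\begin{enumerate}[a)]
\item Draw the state $z'$ of its first knot from $\Gamma(z,\cdot)$. If $z'=z$ and the entry carries a time, keep that time. Otherwise give the knot a uniform time in its cell. Output the knot if it lies in the window.
\item Draw the items of the knot, and add the states of its marked lattice children to the list.
\item Carry out its trials. Add each accepted child, with its time, to the list with probability $q(z'')$, where $z''$ is the state of the child.
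\end{enumerate}
\item Draw a Poisson number, of mean $|\mu|TP(B)$, of spines conditioned on $B$. For each, place its last event uniformly in $[0,T)$, and give every event of the spine independent further descendants as in Definition \ref{def:cluster}. Keep the cluster if its root is before $-H$ and the last event of the spine is its earliest event in the window. Output the window events of the clusters kept.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:2}
Suppose that Assumptions \ref{a:stable} and \ref{a:oracle} hold and that each $f_{ij}$ is Riemann integrable on bounded intervals.
\begin{enumerate}[(1)]
\item Successive runs of Algorithm \ref{alg:2} return independent exact samples of the stationary process on $[0,T)$.
\item Each run has expected cost at most $C_0(1+|\mu|T)$, where $C_0$ is an absolute constant.
\item The precomputation is deterministic and finite. Suppose also that Assumption \ref{a:bv} holds and that $\bar F_{ij}(t)\le t^{-\alpha}$ for $t\ge1$, with $\alpha>0$ fixed. Then its cost is polynomial in $d$, $1/\eps$, $V$, $T$ and $1/T$.
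\end{enumerate}
\end{theorem}

\begin{proof}
(1) Cut the recent clusters at the edges created by trials. Each resulting tree is rooted at an immigrant or at an accepted trial. The states and trial labels in such a tree form a branching process whose law depends only on the state of the root. Given these, the times of lattice children and of immigrants are independent and uniform in their cells.

The exact time of an event matters only if the event is output or has trials, and in both cases it is a knot. Every event in the window is a knot, and all its ancestors are marked. By the branching property, Steps 1 and 2 generate the knots, their times and their items with the correct joint law. So they output the window events of the recent clusters.

For the old clusters, consider the pairs formed by a cluster and one of its events in the window. Describe the ancestral line of that event by its directions $i_0,\dots,i_n$, its delays $b_1,\dots,b_n$ and its final time $u$. Apply the Mecke formula to the immigrants, and then to each generation of the line. The mean measure of the line is
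\[
\mathbf 1_{[0,T)}(u)\,du\;\lambda_{i_0}\prod_{l=1}^nh_{i_{l-1}i_l}(b_l)\,db_l,
\]
and each event of the line has independent further descendants with the unconditioned law. The factors $s_i$ in the law of a spine telescope, so this measure is $|\mu|T$ times the law of a spine with a uniform final time.

Each old cluster that meets the window occurs in exactly one pair whose distinguished event is its earliest in the window. The delays of that line add up to more than $H\ge gD$, so $B$ holds. By Poisson thinning and mapping, the clusters kept in Step 3 form a Poisson process with the same intensity as the old clusters that meet the window. The latter also form a Poisson process, which proves (1).

(2) Let $Y$ be the number of window events of the recent clusters plus the number of their trials. By \eqref{eq:basic} and \eqref{eq:mesh},
\[
EY\le|\mu|T+(H+T)\sum_{i,j}\mu_i\bar h_{ij}\,\omega(f_{ij})\le2|\mu|T.
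\]
There are at most $Y$ targets. In each of the trees above, the marked events form a subtree whose leaves are targets. A finite tree has fewer branching vertices than leaves, so there are at most $2Y$ knots. Entries of the list correspond one-to-one to knots, so there are at most $3Y$ items. The marked immigrants, and the items of each knot, are drawn by sampling their number and then using an alias table. Steps 1 and 2 therefore cost $O(1+Y)$.

A spine conditioned on $B$ makes at most $g+1+1/\eps\le2g$ moves on average. Each of its events, together with its further descendants, has mean size at most $1/\eps$. So one spine costs $O(dg/\eps)$ on average. We have $g\eps^2\le3\eps\log(2d/\eps)+1\le4d$, and hence by \eqref{eq:PB}
\[
\frac{dg}\eps\,P(B)\le\frac{g\eps^2}{8d^2}+1\le2.
\]
Step 3 therefore has expected cost $O(1+|\mu|T)$.

(3) The precomputation costs $O((dR)^3+d^2g)$. Under the extra hypotheses, $D\le(dg/\eps^2)^{1/\alpha}$ and $H\le gD+T$. Since $\omega(f_{ij})\le2V\Delta$, the search ends with $\Delta\ge\min\{T,\,T/(4V(H+T))\}$. So $R$ is polynomially bounded.
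\end{proof}

\begin{remark}
The precomputation in Theorem \ref{thm:2} can cost more than one run of an earlier method, so Algorithm \ref{alg:2} is meant for generating many paths of one model. Theorem \ref{thm:1} carries no such caveat.
\end{remark}

\section{Complexity Comparison}\label{sec:comparison}
Fix $T$, $\lambda$, the densities $f_{ij}$, and an irreducible nonnegative matrix $h^c$ of spectral radius $1$. Let $\bar h=\rho h^c$ with $\rho\uparrow1$. By the Perron--Frobenius theorem, $(1-\rho)(I-\bar h)^{-1}$ converges to a matrix with positive entries. So $\eps$ is of order $1-\rho$, the number $v_*$ stays bounded away from $0$, and all $s_i$ and $\mu_i$ are of order $\eps^{-1}$. The bounds of Theorem \ref{thm:1} become $O(\eps^{-1}\log(1/\eps))$ and $O(\eps^{-1})$.

We recall the cost formula of \cite[Proposition 1 and Theorem 1]{CW}. Let $\psi_{ij}$ be the cumulant generating function of $f_{ij}$, and let $\psi_i$ be that of the sum of all delays in a cluster rooted in direction $i$. At an admissible tilting parameter $\theta>0$, these are finite and satisfy
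\begin{equation}\label{eq:cgf}
\psi_i(\theta)=\sum_j\bar h_{ij}\big(e^{\psi_{ij}(\theta)+\psi_j(\theta)}-1\big).
\end{equation}
With admissible parameters $\eta_1,\dots,\eta_d$, the expected number of random variables generated is
\[
X(\eta)=\sum_i\frac{\lambda_ie^{\psi_i(\eta_i)}}{\eta_i}\big(1+\tilde S_i(\eta_i)\big).
\]
Here $\tilde S_i(\theta)\ge s_i$ is the mean cluster size for the offspring matrix $(\bar h_{ij}e^{\psi_{ij}(\theta)+\psi_j(\theta)})$.

\begin{proposition}\label{prop:lower}
There is $c>0$ such that the following hold for all $\rho$ close to $1$.
\begin{enumerate}[(1)]
\item $X(\eta)\ge c\,\eps^{-3}$ for every admissible $\eta$.
\item The clusters that meet $[0,T)$ contain at least $c\,\eps^{-2}$ events on average.
\item The events in $[0,T)$ have at least $c\,\eps^{-1}\log(1/\eps)$ distinct ancestors on average.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $m>0$ be the smallest mean delay. Jensen's inequality gives $\psi_{ij}(\theta)\ge\theta m$, so \eqref{eq:cgf} implies $\psi_i\ge\sum_j\bar h_{ij}(\theta m+\psi_j+\psi_j^2/2)$. Multiply by $\mu_i$ and sum over $i$. With $\nu_j=\mu_j-\lambda_j$, we obtain from \eqref{eq:basic}
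\[
\theta m\sum_j\nu_j\le\sum_j\Big(\lambda_j\psi_j-\frac{\nu_j\psi_j^2}2\Big)\le\sum_j\frac{\lambda_j^2}{2\nu_j}.
\]
Each $\nu_j$ is of order $\eps^{-1}$, so every admissible $\theta$ is $O(\eps^2)$. The claim follows from $X(\eta)\ge\sum_i\lambda_is_i/\eta_i$.

(2) Let $G$ be the last nonempty generation of a cluster, the root being generation $0$. Choose a line of descent of length $G$ without looking at the delays, and call its delays $b_1,\dots,b_G$. The root times for which some event of this line, other than the root, falls in the window form a set of measure at least $\sum_l\min(b_l,T)$. Given the tree and its directions, the mean of this sum is at least $c_TG$, where
\[
c_T=\min_{i,j}\int\min(b,T)f_{ij}(b)\,db>0.
\]
Write $S$ for the size of the cluster and $E_i$ for expectation with root direction $i$. The expected number of events in (2) is at least
\[
c_T\sum_i\lambda_iE_i[SG]\ge c_T\sum_{n\ge1}n\,\lambda^\top\bar h^n\mathbf 1=c_T\,\lambda^\top\bar h(I-\bar h)^{-2}\mathbf 1,
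\]
which is of order $\eps^{-2}$.

(3) Apply the same argument to the subtree of every event. The expected number of ancestors is then at least $c_T\sum_i\mu_iE_iG$. Let $\zeta>0$ satisfy $h^c\zeta=\zeta$ and $\max_j\zeta_j=1$. Let $Z_n$ be the sum of $\zeta_j$ over the events of generation $n$, where $j$ is the direction of the event. Then $E_iZ_n=\rho^n\zeta_i$. Since offspring numbers are Poisson, $E_iZ_{n+1}^2\le E_iZ_n^2+E_iZ_n$, and so $E_iZ_n^2\le n+1$. By the Cauchy--Schwarz inequality,
\[
E_iG=\sum_{n\ge1}P_i(Z_n>0)\ge\zeta_i^2\sum_{n\ge1}\frac{\rho^{2n}}{n+1},
\]
which is of order $\log(1/\eps)$.
\end{proof}

So the basic version of Algorithm \ref{alg:1} has optimal order among methods that generate the ancestry of their output. The accelerated version has optimal order among all methods, and improves on the best tuning of \cite{CW} by a factor of order at least $\eps^{-2}$. These are statements about orders of growth. The constants have not been optimized, and we report no timings.

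\section{Conclusion}
A stationary multivariate Hawkes process can be sampled exactly at a cost proportional to the number of events returned, however close it is to criticality. With finite second moments and bounded variation, this holds with all set-up work counted. With arbitrary tails, it holds with an absolute constant after a precomputation. It remains open whether that precomputation can be avoided for heavy-tailed kernels, in particular for those with infinite mean delay.

\begin{thebibliography}{99}
\bibitem{BK} A. Brix and W. S. Kendall. Simulation of cluster point processes without edge effects. \emph{Adv. Appl. Probab.} 34:267--280, 2002.
\bibitem{BLMM} \'E. Brunet, A. D. Le, A. H. Mueller and S. Munier. How to generate the tip of branching random walks evolved to large times. arXiv:2006.15132, 2020.
\bibitem{CDPS} M. Celentano, W. S. DeWitt, S. Prillo and Y. S. Song. Exact and efficient phylodynamic simulation from arbitrarily large populations. arXiv:2402.17153, 2024.
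\bibitem{Chen} X. Chen. Perfect sampling of Hawkes processes and queues with Hawkes arrivals. arXiv:2002.06369, 2020.
\bibitem{CW} X. Chen and X. Wang. Perfect sampling of multivariate Hawkes processes. arXiv:2007.05940, 2020.
\bibitem{Devroye} L. Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.
\bibitem{FS} K. Fleischmann and R. Siegmund-Schultze. The structure of reduced critical Galton--Watson processes. \emph{Math. Nachr.} 79:233--241, 1977.
\bibitem{HBB} S. J. Hardiman, N. Bercot and J.-P. Bouchaud. Critical reflexivity in financial markets: a Hawkes process analysis. \emph{Eur. Phys. J. B} 86:442, 2013.
\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58:83--90, 1971.
\bibitem{HO} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11:493--503, 1974.
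\bibitem{JR} T. Jaisson and M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. \emph{Ann. Appl. Probab.} 25:600--631, 2015.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{MR} J. M{\o}ller and J. G. Rasmussen. Perfect simulation of Hawkes processes. \emph{Adv. Appl. Probab.} 37:629--646, 2005.
\bibitem{Ogata} Y. Ogata. Statistical models for earthquake occurrences and residual analysis for point processes. \emph{J. Amer. Statist. Assoc.} 83:9--27, 1988.
\bibitem{Petrillo} G. Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.
\bibitem{Vose} M. D. Vose. A linear algorithm for generating random numbers with a given distribution. \emph{IEEE Trans. Software Eng.} 17:972--975, 1991.
\end{thebibliography}
\end{document}
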